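# A Short Proof of Best-of-both-worlds Dynamic Regret on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the general dynamic regret of smooth, geodesically convex losses on a Hadamard manifold. Hu, Wang and Abernethy (2023) proved that an improper learner can adapt simultaneously to the comparator's path length and to the smaller of the gradient variation and the comparator's loss. We give a short, self-contained proof of this guarantee, under the same assumptions and with the same oracles, through a simpler algorithm. Neither its experts nor its meta algorithm is optimistic. The hint enters only through one gradient step taken after the experts are averaged. The proof also removes the extra $\sqrt{\ln T}$ factor, the curvature factor in the leading term, and all tuning by quantities unknown to the learner.

## 1 Introduction

In online convex optimization (OCO), a learner repeatedly commits to a decision and is then charged a convex loss. Many natural parameter spaces, such as hyperbolic space and the positive definite matrices, are curved, and the relevant notion there is geodesic convexity (gsc-convexity). The basic regret bounds transfer easily to these spaces. The *adaptive* bounds, which improve on benign data, have needed much longer proofs.

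Let $\mathcal N$ be a gsc-convex subset of a Hadamard manifold $\mathcal M$. The *general dynamic regret* of decisions $x_1,\dots,x_T$ against comparators $u_1,\dots,u_T\in\mathcal N$ is
$$\text{D-Regret}_T:=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$
The difficulty of an instance is measured by the path length, the gradient variation and the comparator loss:
$$P_T:=\sum_{t=2}^T d(u_t,u_{t-1}),\qquad V_T:=\sum_{t=2}^T\sup_{x\in\mathcal N}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2,\qquad F_T:=\sum_{t=1}^T f_t(u_t).$$

Put $B_T:=\min\{V_T,F_T\}$. The work of Hu et al. (2023) culminates in their Theorem 9. For smooth non-negative losses with gradients bounded by $G$, a learner allowed to play within distance $\delta G$ of $\mathcal N$ can ensure
$$\text{D-Regret}_T=O\Big(\sqrt{\zeta\big(P_T(\zeta+1/\delta^2)+B_T+1\big)(1+P_T)+B_T\ln T}\Big),\tag{1}$$
where $\zeta\ge1$ depends on the curvature. This is the guarantee we reprove. We attain it with a different algorithm, and make no claim about the iterates of their algorithm RADAR$_b$.

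**Table 1.** Summary of bounds. As in Hu et al. (2023), $\log\log T$ is treated as a constant. Both algorithms make $O(\log T)$ gradient queries per round.

| Algorithm | Dynamic regret | Stated tuning uses future data |
|---|---|---|
| RADAR$_b$ | Equation (1) | yes |
| Algorithm 1 | $O\big(\sqrt{(1+P_T)B_T}+(\sqrt\zeta+1/\delta)(1+P_T)\big)$ | no |

The original proof is long because it makes both layers of a meta-expert scheme optimistic. The hint for the meta algorithm is needed before the average of the experts is known, so it lives in the wrong tangent space. Controlling this error takes a perturbation bound for the Fréchet mean, a comparison of inverse exponential maps at different points, and the negative terms of Optimistic Hedge. Obtaining $\min\{V_T,F_T\}$ then takes a second family of experts and a further Hedge instance that learns the hint.

We average first and use the hint afterwards. A non-optimistic scheme produces points $y_t\in\mathcal N$ whose regret is governed by $S_T=\sum_t\|\nabla f_t(y_t)\|^2$, and this already gives the small-loss bound. If $S_T$ is at most a constant multiple of $V_T$, it gives the gradient-variation bound too. Otherwise $\nabla f_{t-1}(y_t)$ predicts $\nabla f_t(y_t)$ well on average, and a step against it gains enough to cancel the excess. A single multiplicative weight handles both cases.

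The proof consists of three short computations:

- Each expert takes one extragradient step on the loss just observed (Lemma 1).
- The meta algorithm is a Prod update, whose total weight the Fréchet mean conserves exactly (Lemma 2).
- A final gradient step replaces $S_T$ by the smaller of $S_T$ and three times the squared error of the hints (Lemma 3).

The only results we import are three standard comparison inequalities, stated in Appendix D.

## 2 Preliminaries

**OCO on manifolds.** In round $t$ the learner chooses $x_t$, suffers $f_t(x_t)$, and gains access to $\nabla f_t(\cdot)$. It can evaluate exponential maps and their inverses, projections onto $\mathcal N$, and weighted Fréchet means. Learning is *improper*: the comparators lie in $\mathcal N$, while $x_t$ may lie in $\mathcal N_{\delta G}:=\{x:d(x,\mathcal N)\le\delta G\}$ for a given $\delta>0$. This is the model of Hu et al. (2023).

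**Riemannian manifolds.** A Hadamard manifold is complete, simply connected and of non-positive sectional curvature. Each exponential map $\mathrm{Exp}_x:T_x\mathcal M\to\mathcal M$ is then a diffeomorphism, $\|\mathrm{Exp}_x^{-1}y\|=d(x,y)$, and the gradient of $d(\cdot,y)^2$ at $x$ is $-2\,\mathrm{Exp}_x^{-1}y$. Parallel transport $\Gamma_x^y$ along the geodesic from $x$ to $y$ is an isometry, with $\Gamma_x^y\mathrm{Exp}_x^{-1}y=-\mathrm{Exp}_y^{-1}x$. We write $\Pi_{\mathcal N}$ for the nearest-point projection.

A differentiable function $f$ that is gsc-convex on a set satisfies, for $x,y$ in that set,
$$f(y)\ge f(x)+\langle\nabla f(x),\mathrm{Exp}_x^{-1}y\rangle.\tag{2}$$
It is $L$-gsc-smooth if $\|\Gamma_x^y\nabla f(x)-\nabla f(y)\|\le L\,d(x,y)$ for all $x,y$. Integrating this along a geodesic gives
$$f(\mathrm{Exp}_xv)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2.\tag{3}$$

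We write $(s)_+=\max\{s,0\}$, and use the elementary inequality
$$\ln(1+s)\ge s-s^2\qquad\text{for }|s|\le\tfrac12.\tag{4}$$

## 3 Related Work

### 3.1 OCO in Euclidean Space

**Static regret.** Small-loss bounds through self-bounding are due to Srebro et al. (2010). Gradient-variation and optimistic bounds are due to Chiang et al. (2012) and Rakhlin and Sridharan (2013).

The closest precedent for our approach is Cutkosky (2019). He makes a gradient-adaptive learner in a Hilbert space optimistic by subtracting a learned multiple of the hint from its output. Bhaskara et al. (2020) use a related shift inside a ball. Cutkosky's analysis uses linear losses and a one-dimensional parameter-free learner. In Lemma 3, smoothness replaces linearity, and the scalar learner is the $(\mathcal A,\mathcal B)$-Prod rule of Sani et al. (2014) with a constant rate.

Our meta update is Prod (Cesa-Bianchi et al., 2007) with one learning rate per expert (Gaillard et al., 2014). Tying that rate to the expert's step size follows van Erven and Koolen (2016).

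**Dynamic regret.** Zinkevich (2003) introduced path-length bounds, and Zhang et al. (2018) reached the optimal rate with a grid of step sizes. Zhao et al. (2020) proved the Euclidean best-of-both-worlds bound.

Two later devices shorten gradient-variation analyses. One feeds function values to an optimistic meta algorithm (Bai et al., 2022; Xie et al., 2024). It keeps optimism in both layers, and applied directly to improper experts it measures the variation outside $\mathcal N$. The other adds a movement penalty (Yu and Zhao, 2026), and starts from an optimistic dynamic-regret algorithm for linear losses. We need neither.

### 3.2 Online Learning and Optimism on Riemannian Manifolds

Two ingredients of Hu et al. (2023) remain in our proof, and we derive what we need about both. The first is the corrected extragradient step of Zhang et al. (2023), followed by a projection. We apply it after the loss is revealed, as an approximate proximal step in the spirit of Nemirovski (2004). The second is linearization at the Fréchet mean.

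Wang et al. (2023) obtain a gradient-variation bound with one gradient per expert. They keep the Optimistic Hedge layer of Hu et al. and assume that the iterates stay in the feasible set. Wang and Shi (2026) survey this line of work. Roux et al. (2025) obtain proper, curvature-free optimistic bounds for a given step size, by approximately solving two proximal subproblems per round. Our experts are explicit, and the task here includes adapting to the unknown $P_T$, $V_T$ and $F_T$.

## 4 Gradient-norm Bound on Manifolds

In this section, we build the non-optimistic part of the algorithm. The following assumptions hold throughout, with $D,G,L,\delta>0$.

**Assumption 1.** $\mathcal M$ is a Hadamard manifold with sectional curvatures in $[\kappa,0]$.

**Assumption 2.** $\mathcal N$ is non-empty, compact and gsc-convex, with diameter at most $D$.

**Assumption 3.** Each $f_t$ is $L$-gsc-smooth on $\mathcal M$ and gsc-convex on $\mathcal N_{\delta G}$, and $\|\nabla f_t\|\le G$ on $\mathcal N$.

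**Definition 1.** Let $\zeta:=\rho\coth\rho$ with $\rho=\sqrt{-\kappa}\,(D+2\delta G)$, and $\zeta:=1$ if $\kappa=0$. Set
$$\alpha:=\min\Big\{\delta,\ \frac1{L\sqrt\zeta},\ \frac DG\Big\},\qquad N:=1+\big\lceil\tfrac12\log_2T\big\rceil,\qquad \eta_i:=2^{-i-2}\alpha\quad(i\in[N]).$$
Thus every $\eta_i\le\alpha/8$. For the analysis only, let $A:=D^2(1+\ln N)+DP_T$.

**Expert algorithm.** Expert $i$ starts at any $y_{1,i}\in\mathcal N$. After $f_t$ is revealed, it computes
$$z_{t,i}=\mathrm{Exp}_{y_{t,i}}\big(-\eta_i\nabla f_t(y_{t,i})\big),\qquad y_{t+1,i}=\Pi_{\mathcal N}\mathrm{Exp}_{z_{t,i}}\big(\mathrm{Exp}^{-1}_{z_{t,i}}y_{t,i}-\eta_i\nabla f_t(z_{t,i})\big).\tag{5}$$
The point $z_{t,i}$ depends on $f_t$ and is never played. It serves as an intermediate comparator.

**Lemma 1.** *For every $i\in[N]$ and all $u_1,\dots,u_T\in\mathcal N$,*
$$\sum_{t=1}^T\Big(f_t(z_{t,i})-f_t(u_t)+\frac{d(y_{t,i},z_{t,i})^2}{4\eta_i}\Big)\le\frac{D^2+2DP_T}{2\eta_i}.$$

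**Meta algorithm.** Starting from $W_{1,i}=1$, it forms the Fréchet mean
$$y_t=\operatorname*{argmin}_{y\in\mathcal N}\sum_{i=1}^N\eta_iW_{t,i}\,d(y,y_{t,i})^2.\tag{6}$$
After $f_t$ is revealed, it sets
$$g_t=\nabla f_t(y_t),\qquad r_{t,i}=-\langle g_t,\mathrm{Exp}^{-1}_{y_t}y_{t,i}\rangle,\qquad W_{t+1,i}=W_{t,i}\Big(1+\frac{\eta_ir_{t,i}}{D^2}\Big).\tag{7}$$
Let $S_T:=\sum_{t=1}^T\|g_t\|^2$.

**Lemma 2.** *The weights stay positive, and $\sum_{t=1}^Tr_{t,i}\le\frac{D^2\ln N}{\eta_i}+\eta_iS_T$ for every $i\in[N]$.*

The squared distance in Lemma 1 pays for passing from $y_{t,i}$ to $z_{t,i}$, which yields the following bound. The proofs for this section are in Appendix A.

**Theorem 1.** *For every $i\in[N]$ and all $u_1,\dots,u_T\in\mathcal N$,*
$$\sum_{t=1}^Tf_t(y_t)-\sum_{t=1}^Tf_t(u_t)\le\frac A{\eta_i}+2\eta_iS_T.$$

## 5 Gradient-variation Bound on Manifolds

Suppose that, once $y_t$ is computed, the learner has a hint $M_t\in T_{y_t}\mathcal M$ with $\|M_t\|\le G$. Starting from $\omega_1=1$, it plays
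$$x_t=\mathrm{Exp}_{y_t}(-\alpha p_tM_t),\qquad p_t=\frac{\omega_t}{1+\omega_t},\tag{8}$$
and then updates
$$\omega_{t+1}=\omega_t(1+s_t),\qquad s_t=\frac{\|g_t\|^2-\|g_t-M_t\|^2}{6G^2}.\tag{9}$$
So the step size grows exactly when the hint predicts $g_t$ better than the zero vector does. Let $E_T:=\sum_{t=1}^T\|g_t-M_t\|^2$.

**Lemma 3.** *For any points $y_t\in\mathcal N$, the decisions (8) lie in $\mathcal N_{\delta G}$ and satisfy*
$$\sum_{t=1}^Tf_t(x_t)\le\sum_{t=1}^Tf_t(y_t)-\frac\alpha4(S_T-3E_T)_++3\alpha G^2.$$

Adding Theorem 1 gives an optimistic bound for all the step sizes at once. Both proofs are in Appendix B.

**Theorem 2.** *For every $i\in[N]$ and all $u_1,\dots,u_T\in\mathcal N$,*
$$\text{D-Regret}_T\le\frac A{\eta_i}+2\eta_i\min\{S_T,3E_T\}+3\alpha G^2.$$

We take $M_t=\nabla f_{t-1}(y_t)$, with $f_0:=0$. Because $y_t\in\mathcal N$, we get $E_T\le G^2+V_T$, where the supremum in $V_T$ is over $\mathcal N$ only.

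> **Algorithm 1.**
> **Data:** $T,D,G,L,\kappa,\delta$. Choose $y_{1,i}\in\mathcal N$ and set $W_{1,i}=\omega_1=1$.
> **For** $t=1,\dots,T$:
> 1. Compute the mean $y_t$ by (6).
> 2. Play $x_t$ by (8), with $M_t=\nabla f_{t-1}(y_t)$.
> 3. Observe $\nabla f_t(\cdot)$ and apply the updates (5), (7) and (9).

Each round uses $2N+2$ gradient queries, $N$ projections and one Fréchet mean.

## 6 Best-of-both-worlds Bound on Manifolds

The minimum in Theorem 2 already contains both worlds: $E_T$ is controlled by $V_T$, and for non-negative losses $S_T$ is controlled by $F_T$. It remains to choose $i$, which is done in Appendix C.

**Theorem 3 (Main theorem).** *Under Assumptions 1–3, let $B:=\min\{V_T,LF_T\}$ if all losses are non-negative on $\mathcal M$, and $B:=V_T$ otherwise. Algorithm 1 plays in $\mathcal N_{\delta G}$ and, for all $u_1,\dots,u_T\in\mathcal N$,*
$$\text{D-Regret}_T\le16\sqrt{AB}+24A\max\Big\{\frac1\delta,\ L\sqrt\zeta,\ \frac GD\Big\},\qquad A=D^2(1+\ln N)+DP_T.$$

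**Remark 1 (Recovering (1)).** With $D,G,L$ treated as constants, the bound is of order
$$\sqrt{(1+P_T)B_T}+\sqrt{B_T\ln N}+(\sqrt\zeta+1/\delta)P_T+(\sqrt\zeta+1/\delta)(1+\ln N).$$
The first three terms are dominated by (1), uniformly in $\zeta$ and $\delta$. The last involves neither $P_T$ nor $B_T$, and is absorbed under the conventions of Hu et al. (2023). Their proof also carries additive terms of order $1/\delta$ and $\zeta\ln N$, and they treat $\ln N=O(\log\log T)$ as a constant.

The additive $\ln N$ can also be removed by starting from $W_{1,1}=N$. In Lemma 2, $\ln N$ then becomes $\ln2$ for $i=1$ and $\ln(2N)$ for $i>1$, and the second term of Theorem 3 arises only from $i=1$. For each fixed $\delta$, this gives (1) with no suppressed dependence on $T$.

**Remark 2.** Taking $B=V_T$ recovers the gradient-variation guarantee of Hu et al. (2023, Theorem 6), which does not assume non-negativity. The explicit bound behind that theorem contains terms of order $\sqrt{\zeta(1+P_T)V_T}$ and $(\sqrt\zeta+1/\delta)(1+P_T)$. Their non-smooth upper bound and their lower bound are separate results, which we do not revisit.

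## 7 Conclusion

Best-of-both-worlds dynamic regret on Hadamard manifolds follows from a non-optimistic meta-expert scheme and one additional gradient step. The lower curvature bound is used only in Lemma 1, where it limits the step size, so it does not affect the leading term. The final step relies on being allowed to leave $\mathcal N$. It would be interesting to find an equally short argument, with explicit updates, for proper learning.

## Appendix A. Omitted Proofs for Section 4

### A.1 Proof of Lemma 1

Fix $t$ and $i$. Write $y,z,y^+,u,\eta$ for $y_{t,i},z_{t,i},y_{t+1,i},u_t,\eta_i$, and let
$$v:=\mathrm{Exp}_z^{-1}y-\eta\nabla f_t(z),\qquad\text{so that}\quad y^+=\Pi_{\mathcal N}\mathrm{Exp}_zv.$$
Since $d(y,z)\le\eta G\le\delta G$, we have $z\in\mathcal N_{\delta G}$ and $d(z,u)\le D+\delta G$. Lemma 4(a) gives the first inequality below, and Lemma 4(b) and (c) give the second:
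$$\begin{aligned}
d(y,u)^2&\ge d(z,u)^2-2\langle\mathrm{Exp}_z^{-1}y,\mathrm{Exp}_z^{-1}u\rangle+d(y,z)^2,\\
d(y^+,u)^2&\le d(z,u)^2-2\langle v,\mathrm{Exp}_z^{-1}u\rangle+\zeta\|v\|^2.
\end{aligned}$$
Subtract the second from the first. The inner products combine to $-2\eta\langle\nabla f_t(z),\mathrm{Exp}_z^{-1}u\rangle$, so by (2),
$$d(y,u)^2-d(y^+,u)^2\ge2\eta\big(f_t(z)-f_t(u)\big)+d(y,z)^2-\zeta\|v\|^2.\tag{10}$$

Since $\mathrm{Exp}_z^{-1}y=\eta\,\Gamma_y^z\nabla f_t(y)$, smoothness gives $\|v\|\le\eta L\,d(y,z)$. As $\eta L\sqrt\zeta\le\frac18$, it follows that $\zeta\|v\|^2\le\frac12d(y,z)^2$.

Now sum (10) over $t$. By the triangle inequality, the left sides add up to at most
$$d(y_{1,i},u_1)^2+\sum_{t=2}^T\big(d(y_{t,i},u_t)^2-d(y_{t,i},u_{t-1})^2\big)\le D^2+2DP_T.$$
Dividing by $2\eta$ proves the lemma. ∎

### A.2 Proof of Lemma 2

We have $|r_{t,i}|\le D\|g_t\|$. Hence $|\eta_ir_{t,i}/D^2|\le\eta_iG/D\le\frac18$, and the weights stay positive.

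By Lemma 4(c), projecting onto $\mathcal N$ does not increase the objective in (6). So $y_t$ minimizes that objective over all of $\mathcal M$, and its gradient vanishes there:
$$\sum_i\eta_iW_{t,i}\,\mathrm{Exp}_{y_t}^{-1}y_{t,i}=0.$$
Pairing with $g_t$ gives $\sum_i\eta_iW_{t,i}r_{t,i}=0$. The update (7) therefore preserves $\sum_iW_{t,i}=N$. By (4),
$$\ln N\ge\ln W_{T+1,i}\ge\frac{\eta_i}{D^2}\sum_{t=1}^Tr_{t,i}-\frac{\eta_i^2}{D^2}S_T.$$
Multiplying by $D^2/\eta_i$ proves the lemma. ∎

### A.3 Proof of Theorem 1

By (2), Lemma 4(a) and the AM–GM inequality,
$$\begin{aligned}
f_t(y_t)-f_t(z_{t,i})&\le-\langle g_t,\mathrm{Exp}_{y_t}^{-1}z_{t,i}\rangle\le r_{t,i}+\|g_t\|\,d(y_{t,i},z_{t,i})\\
&\le r_{t,i}+\eta_i\|g_t\|^2+\frac{d(y_{t,i},z_{t,i})^2}{4\eta_i}.
\end{aligned}$$
Add $f_t(z_{t,i})-f_t(u_t)$ to both sides, sum over $t$, and apply Lemmas 1 and 2. ∎

## Appendix B. Omitted Proofs for Section 5

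### B.1 Proof of Lemma 3

Since $6G^2s_t=2\langle g_t,M_t\rangle-\|M_t\|^2$, we have $|s_t|\le\frac12$. Thus $\omega_t>0$, $p_t\in(0,1)$ and $d(x_t,y_t)\le\alpha G\le\delta G$. By (3) and $L\alpha p_t\le1$,
$$f_t(y_t)-f_t(x_t)\ge\alpha p_t\Big(\langle g_t,M_t\rangle-\tfrac12\|M_t\|^2\Big)=3\alpha G^2p_ts_t.\tag{11}$$

The update (9) can be written as $1+\omega_{t+1}=(1+\omega_t)(1+p_ts_t)$. Using $\ln(1+s)\le s$,
$$\sum_{t=1}^Tp_ts_t\ge\ln\frac{1+\omega_{T+1}}2\ge(\ln\omega_{T+1})_+-1.$$
Finally, (4) and the bound $6G^2|s_t|\le\|g_t\|^2+\|g_t-M_t\|^2$ give
$$\ln\omega_{T+1}\ge\sum_{t=1}^T\Big(s_t-\frac{|s_t|}2\Big)\ge\frac{S_T-3E_T}{12G^2}.$$
Sum (11) over $t$ and insert the last two displays. ∎

### B.2 Proof of Theorem 2

Add Theorem 1 and Lemma 3. Since $2\eta_i\le\alpha/4$,
$$2\eta_iS_T-\frac\alpha4(S_T-3E_T)_+\le2\eta_i\big(S_T-(S_T-3E_T)_+\big)=2\eta_i\min\{S_T,3E_T\}.\qquad∎$$

## Appendix C. Omitted Proof for Section 6

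### C.1 Proof of Theorem 3

Let $\eta$ be any of the $\eta_i$. We first show
$$\text{D-Regret}_T\le\frac{3A}\eta+8\eta B.\tag{12}$$
Definition 1 gives $8\eta L\le1$ and $\alpha G^2\le D^2/\alpha\le A/(8\eta)$. In particular, the term $3\alpha G^2$ of Theorem 2 is at most $A/\eta$. So it suffices to prove $2\eta\min\{S_T,3E_T\}\le8\eta B+A/\eta$.

*Gradient variation.* From $E_T\le V_T+G^2$ and $6\eta\le\alpha$, we get $6\eta E_T\le6\eta V_T+A/\eta$.

*Small loss.* Suppose the losses are non-negative. Taking $x=y_t$ and $v=-g_t/L$ in (3) gives $\|g_t\|^2\le2Lf_t(y_t)$. By Theorem 1,
$$S_T\le2L\Big(F_T+\frac A\eta+2\eta S_T\Big)\le2L\Big(F_T+\frac A\eta\Big)+\frac{S_T}2.$$
Therefore $2\eta S_T\le8\eta LF_T+8LA\le8\eta LF_T+A/\eta$. This proves (12).

*Choice of step size.* Let $\eta^\star:=\frac12\sqrt{A/B}$, with $\eta^\star=\infty$ if $B=0$. Since $B\le V_T\le4G^2T$ and $A\ge D^2\ge\alpha^2G^2$, we have $\eta^\star\ge\alpha/(4\sqrt T)\ge\eta_N$. There are two cases.

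- If $\eta^\star\ge\eta_1=\alpha/8$, then (12) with $\eta=\eta_1$ gives at most $24A/\alpha+4\sqrt{AB}$.
- Otherwise some $\eta_i$ lies in $(\eta^\star/2,\eta^\star]$, and (12) gives at most $12\sqrt{AB}+4\sqrt{AB}$.

In both cases $\text{D-Regret}_T\le16\sqrt{AB}+24A/\alpha$, which is the claim. ∎

## Appendix D. Technical Lemmas

We use the following published facts.

**Lemma 4.** *Under Assumptions 1 and 2, let $x,y,u\in\mathcal M$ and $v\in T_x\mathcal M$.*

*(a) (Law of cosines in non-positive curvature; Bridson and Haefliger, 1999, Chapter II.1.)*
$$\|\mathrm{Exp}_x^{-1}y-\mathrm{Exp}_x^{-1}u\|\le d(y,u).$$

*(b) (Zhang and Sra, 2016, Lemma 5.) With $c=\sqrt{-\kappa}\,d(x,u)$, and $c\coth c$ read as $1$ when $c=0$,*
$$d(\mathrm{Exp}_xv,u)^2\le d(x,u)^2-2\langle v,\mathrm{Exp}_x^{-1}u\rangle+(c\coth c)\,\|v\|^2.$$
*Since $c\coth c$ is increasing, it is at most $\zeta$ whenever $d(x,u)\le D+2\delta G$.*

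*(c) (Bridson and Haefliger, 1999, Proposition II.2.4.) The projection $\Pi_{\mathcal N}$ is well defined, and $d(\Pi_{\mathcal N}x,u)\le d(x,u)$ whenever $u\in\mathcal N$.*
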